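\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Res}{\operatorname{Res}}

\begin{document}

\title{Fast Computation of Partial Fourier Integrals\\ over Semialgebraic Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a deterministic algorithm for partial Fourier integrals in any
  fixed dimension $d$, when the domain, the amplitude and the phase are
  bounded and semialgebraic. No symmetry, continuity or nondegeneracy is
  assumed. For bandwidth $N$ and $O(N^d)$ inputs and outputs, it takes
  $N^d(\log(N/\eps))^{O(1)}$ operations, precomputation included, in exact
  real arithmetic with polynomial root extraction. Each output is correct to
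  $\eps$ times the $\ell^1$ norm of the input, at a point within $\eps$ of the
  requested one. The same cost, with no displacement of the output points,
  holds for three problems: one-way wave extrapolation with the full
  square-root symbol in a piecewise analytic layer; operators whose kernels
  are oscillatory integrals over a cube, with analytic data and arbitrary
  caustics; and discrete partial Fourier sums over a domain given by an
  analytic inequality, with the edge smoothed at the grid scale. The main step
  is a count of the significant local Fourier coefficients of the kernel,
  which rests on symplectic linear algebra.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The problem studied here is the following. Fix a dimension $d$, and write
$e(t)=e^{2\pi i t}$ and $\mathbb{B}=[-\frac12,\frac12]^d$. Let $N$ be large and
let $X,Y\subset[0,1]^d$ be finite sets, typically both equal to the grid of
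spacing $1/N$. Given numbers $\{g_y, y\in Y\}$, put
$\widehat g(k)=\sum_{y} g_y\,e(-y\cdot k)$. The {\em partial Fourier integral}
over a domain $\mathcal{D}\subset[0,1]^d\times\mathbb{B}$ is
\begin{equation}
  u(x)=\int_{\{\xi:\,(x,\xi)\in\mathcal{D}\}} e(Nx\cdot\xi)\,\widehat g(N\xi)\,d\xi,
  \qquad x\in X.
  \label{eq:pfi}
\end{equation}
We treat it as a special case of
\begin{equation}
  u(x)=\int_{[0,1]^m} a(x,\theta)\,e(N\phi(x,\theta))\,
  \widehat g(N\psi(x,\theta))\,d\theta,\qquad x\in X,
  \label{eq:gen}
\end{equation}
where $a$ is complex, $\phi$ is real, and $\psi$ takes values in $\R^d$. The
amplitude $a$ may be discontinuous, so it can carry the constraint in
\eqref{eq:pfi}.

Because the constraint couples $x$ and $\xi$, a single FFT does not evaluate
\eqref{eq:pfi}, and the dense matrix has $N^{2d}$ entries on the grid. Ying and
Fomel \cite{YF} studied the corresponding sum over $|k|<c_x$, where $c_x$ is a
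smooth function rounded to integers. They obtained $O(N\log^2N)$ operations in
1D and $O(N^2\log^2N)$ in 2D. Their 2D method needs the constraint to involve
$k$ only through $|k|$. They observed that cutting the four dimensional domain
into boxes costs about $N^3$ operations. They also left open the efficient
treatment of the square-root phase that accompanies the constraint in seismic
imaging. We remove both obstacles for the integral, in every dimension.

A set is {\em semialgebraic of complexity at most $D$} if it is given by a
Boolean formula of length at most $D$ in sign conditions on real polynomials of
degree at most $D$. The coefficients are unrestricted. The complexity of a
function is that of its graph. We count operations in exact real arithmetic:
arithmetic, comparisons and $e(t)$ have unit cost, and the real roots of a
polynomial of degree $D$ in one variable cost $D^{O(1)}$. Analytic and smooth
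functions are accessed by evaluation at unit cost. Throughout, $N,D\ge2$,
$0<\eps<1/4$, and
\[
  M=|X|+|Y|,\qquad L=D\log_2(N/\eps).
\]

\begin{theorem}
  \label{thm:main}
  Let $a,\phi,\psi$ be semialgebraic functions on $[0,1]^{d+m}$, of complexity
  at most $D$ and bounded by $D$. A deterministic algorithm computes, for
  every $x\in X$, a point $\tilde x\in[0,1]^d$ independent of $g$ and a number
  $\tilde u_x$ such that the function \eqref{eq:gen} satisfies
  \[
    \|\tilde x-x\|_\infty\le\eps,\qquad |\tilde u_x-u(\tilde x)|\le\eps\|g\|_1 .
  \]
  It takes at most $(N^d+M)L^C$ operations, all precomputation included, where
  $C$ depends only on $d$ and $m$.
\end{theorem}

On the grid there are $N^d$ inputs, so the power of $N$ is optimal. The
displacement of $x$ is a backward error. It is there because $u$ may be
discontinuous, and it is absent from the three results below.

The algorithm cuts the domain, in a multiscale way, into $L^C$ curved boxes on
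which the data are analytic. On each box it calls the following fast transform.

\begin{theorem}
  \label{thm:core}
  Let $b$ and $\Theta$ be polynomials of degree at most $D$, bounded by $D$ on
  $[0,1]^{2d+m}$, with $\Theta$ real. Put
  \begin{equation}
    K(x,y)=\int_{[0,1]^m} b(x,y,w)\,e(N\Theta(x,y,w))\,dw .
    \label{eq:K}
  \end{equation}
  The sums $\sum_{y\in Y}K(x,y)g_y$, $x\in X$, can be computed
  deterministically, each within $\eps\|g\|_1$, in $(N^d+M)L^C$ operations,
  where $C$ depends only on $d$ and $m$.

  If instead $b$ and $\Theta$ are fixed real analytic functions on the closed
  cube, the cost is $(N^d+M)(\log(N/\eps))^{O(1)}$. If they are fixed $C^\infty$
  functions, it is $O((N^d+M)(N/\eps)^\gamma)$ for every $\gamma>0$.
\end{theorem}

Nothing is assumed about the critical points of $\Theta$. They may coalesce,
form singular sets of any dimension, or meet the boundary of the cube.

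The application behind \cite{YF} is one-way wave extrapolation \cite{MF}. A
field of frequency $\omega$ is carried through a layer of thickness $Z$ and
velocity $v(x)$ by
\begin{equation}
  u(x)=\int_{\mathbb{B}} A(c(x),\xi)\,
  e\big(Nx\cdot\xi+NZ\,\Phi(c(x),\xi)\big)\,\widehat g(N\xi)\,d\xi ,
  \label{eq:wave}
\end{equation}
where $c(x)=\omega/(Nv(x))$ and $\Phi=\sqrt{c^2-|\xi|^2}$. Here $A$ is the
indicator of $|\xi|<c$, or $A=1$ if evanescent modes are kept. In an
anisotropic layer, $c$ is a vector of material parameters and $\Phi$ is a root
of a polynomial dispersion relation. We call $c$ {\em piecewise analytic} if
$[0,1]^d$ is partitioned into finitely many sets, of any shape, on each of
which $c$ agrees with a given function that is real analytic near the closure
of the set. We assume that the set containing each $x\in X$ is known.

\begin{corollary}
  \label{cor:wave}
  Fix a piecewise analytic $c:[0,1]^d\to[0,1]^q$ and bounded semialgebraic
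  functions $A,\Phi$ on $[0,1]^q\times\mathbb{B}$ with
  $\operatorname{Im}\Phi\ge0$. Suppose that $c\mapsto A(c,\cdot)$ and
  $c\mapsto\Phi(c,\cdot)$ are H\"older continuous into $L^1(\mathbb{B})$, as
  they are in the isotropic case. Then \eqref{eq:wave} can be computed within
  $\eps\|g\|_1$ at all $x\in X$ in $(N^d+M)(\log(N/\eps))^{O(1)}$ operations,
  uniformly in $0\le Z\le1$.
\end{corollary}

For discrete sums, rounding $c_x$ as in \cite{YF} alters the edge of the domain
at the scale of one grid cell. For a general domain we smooth the edge at that
scale. Let $\Pi(s)=\frac12\operatorname{erfc}(s\sqrt{\ln(1/\eps)})$. This
function is within $\eps$ of the indicator of $s<0$ whenever $|s|\ge1$.

\begin{corollary}
  \label{cor:sum}
  Fix a real analytic $F:[0,1]^{2d}\to\R$. With $x$ and $k$ ranging over
  $\{0,\dots,N-1\}^d$, the sums
  \[
    u_x=\sum_k \Pi\big(NF(x/N,k/N)\big)\,e(x\cdot k/N)\,f_k
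  \]
  can be computed within $\eps\|f\|_1$ in $N^d(\log(N/\eps))^{O(1)}$ operations.
\end{corollary}

Several later developments are relevant. Bowman and Ghoggali \cite{BoGh}
lowered the constant of the 1D algorithm of \cite{YF}. Butterfly algorithms
\cite{CDY,DFMPY} apply kernels with a single smooth phase in almost linear
time, so the case $m=0$ of Theorem \ref{thm:core} is known. Low rank
extrapolation \cite{FYS} spends one FFT on each term of a separated expansion
of the symbol, and is fast when that expansion is short. Fourier integral
operators associated with smooth canonical transformations are sparse in
curvelet and Gabor frames \cite{CD,CNR}. The algorithm of \cite{HUVW} applies
such operators in the presence of caustics, with an error that is small
asymptotically in the frequency. Closest to our approach is \cite{DY}, which
expands the kernel of planar scattering in atoms at the parabolic scale and
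counts almost stationary points. We know of no earlier almost linear bound for
general degenerate phases or for general discontinuous symbols.

Section \ref{sec:dec} constructs the decomposition. Section \ref{sec:core}
proves Theorem \ref{thm:core}; its main ingredient is Lemma \ref{lem:count}.
Section \ref{sec:full} proves Theorem \ref{thm:main} and the corollaries, and
Section \ref{sec:conc} discusses limitations.

In the proofs, $\|\cdot\|$ is the maximum norm and $C$ is a constant that
depends only on the number of variables. It may change from line to line.
Replacing $\eps$ by a large fixed power of $\eps/(ND)$ replaces $L$ by at most
$L^C$. {\em It is therefore always enough to obtain errors of the form
$(NL)^C\eps$.}

\section{Decomposition of the Domain}
\label{sec:dec}

We use the following standard facts. The number of variables is always bounded.
\begin{enumerate}
\item[(F1)] A first order formula of length at most $D$ in polynomials of
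  degree at most $D$ can be converted, in $D^C$ operations, to a quantifier
  free formula of complexity $D^C$. The sign vectors realized by $D$ such
  polynomials can be listed in $D^C$ operations \cite[Chapters 13, 14]{BPR}. In
  particular, we can test a semialgebraic set for emptiness, or evaluate a
  semialgebraic function, at this cost.
\item[(F2)] A semialgebraic set of complexity $D$ has at most $D^C$ connected
  components, and it is a finite disjoint union of smooth manifolds.
  Semialgebraic bijections preserve dimension. A semialgebraic map from a set
  of dimension at most $j$ to $\R^j$ has finite fibers over almost every point
  \cite{BPR,BCR}.
\item[(F3)] (Schottky's theorem \cite{Ahl}.) If $f$ is holomorphic in the unit
  disc and omits the values $0$ and $1$, then
  $\ln|f(\tau)|\le3(7+\ln^+|f(0)|)$ for $|\tau|\le1/2$.
\end{enumerate}

\subsection{Analytic charts}

Let $U_n=\{v\in\mathbb{C}^n:|v_i-\frac12|<2 \text{ for all } i\}$. A {\em chart}
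is a map $\Gamma:[0,1]^n\to[0,1]^n$ of the triangular form
\[
  \Gamma_i(v)=\alpha_i(v_1,\dots,v_{i-1})+\beta_i(v_1,\dots,v_{i-1})\,v_i,
  \qquad \beta_i>0,
\]
where $\alpha_i$ and $\beta_i$ extend holomorphically to $U_{i-1}$ and are
bounded there by $C$. Thus $\alpha_1$ and $\beta_1$ are constants.

An {\em $\eta$-atlas} is defined by induction on $n$. For $n=0$ it is the empty
chart. For $n\ge1$ it is obtained from an $\eta$-atlas in dimension $n-1$ by
giving each chart $\Gamma'$ finitely many extensions $\Gamma=(\Gamma',\Gamma_n)$.
For every $v'\in[0,1]^{n-1}$, the intervals $\Gamma_n(v',[0,1])$ must have
disjoint interiors and cover $[0,1]$ up to length $\eta$. An atlas is therefore
a tree, with charts of dimension $j$ at level $j$. If $\Gamma'$ is at level $j$,
$v\in[0,1]^j$, and $G$ is measurable with $|G|\le1$, then changing one variable
at a time gives
\begin{equation}
  \Big|\int G(\Gamma'(v),\theta)\,d\theta-
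  \sum_{\Gamma}\int G(\Gamma(v,w))\prod_{i>j}\beta_i\;dw\Big|\le n\eta .
  \label{eq:cov}
\end{equation}
Both integrals are over $[0,1]^{n-j}$, and the sum is over the descendants of
$\Gamma'$ at level $n$.

The next lemma is a variant of the analytic parametrizations of Yomdin
\cite{Yom} and of Binyamini and Novikov \cite{BN}. The idea of controlling roots
through omitted values comes from \cite{BN}. We give a proof because we need
triangular, nonoverlapping charts that can be computed.

\begin{lemma}
  \label{lem:chart}
  Let $H\not\equiv0$ be a real polynomial of degree at most $D$ in $n$
  variables, and let $0<\eta<1/4$. There is an $\eta$-atlas such that
  $H\circ\Gamma$ has no zero in $U_n$ for any of its charts $\Gamma$ at level
  $n$. The number of charts, the cost of constructing them, and the cost of
  evaluating $\alpha_i,\beta_i$ at a real point are at most
  $(D\log(1/\eta))^C$.
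\end{lemma}

\begin{proof}
  The case $n=0$ is trivial. For $n\ge1$ write the variables as $(z',t)$. Put
  $H_1=t(t-1)H$, and let $l(z')$ be its leading coefficient in $t$. Let $Q$ be
  the squarefree part of
  \[
    \Res_\tau\big(H_1(z',\tau),H_1(z',2t-\tau)\big),
  \]
  and put $H'=l\cdot\Res_t(Q,\partial_tQ)$. This is a nonzero polynomial in
  $z'$ of degree at most $D^C$. Where $H'(z')\ne0$, the roots of $Q(z',\cdot)$
  are simple, and they are exactly the midpoints of pairs of roots of
  $H_1(z',\cdot)$, equal or not. So they include $0$, $1$, and the roots of
  $H(z',\cdot)$. For real $z'$ they also include the real parts of these roots.

  Take an atlas for $H'$ by induction, and let $\Gamma'$ be one of its charts.
  The roots of $Q(\Gamma'(v'),\cdot)$ are holomorphic functions on $U_{n-1}$, no
  two of which ever coincide. On the real cube, each is always real or never
  real, and the real ones keep their order. By continuity of roots, each is a
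  root of $H(\Gamma'(v'),\cdot)$ either everywhere or nowhere.

  Cut $[\eta/2,1-\eta/2]$ into $O(\log(1/\eta))$ intervals $[s_0,s_0+\ell]$,
  graded geometrically toward both ends so that
  $\ell\le\frac1{10}\min(s_0,1-s_0)$. For each of them, and for each pair
  $t_-<t_+$ of consecutive real roots of $Q$ in $[0,1]$, define
  \[
    \Gamma_n(v',v_n)=t_-(v')+\big(t_+(v')-t_-(v')\big)(s_0+\ell v_n).
  \]
  These intervals leave length $\eta$ uncovered. Finally, cut the cube of the
  variable $v'$ into equal subcubes of side $1/R$ and rescale each one to
  $[0,1]^{n-1}$. Here $R=\lceil C_0\log(1/\eta)\rceil\ge8$ with $C_0$ large. As
  $R$ is the same for all charts, the result is an $\eta$-atlas. In the old
  coordinates, the new polydisc is $\|v'-v^*\|<2/R$, where $v^*$ is the center of
  the subcube. Each of $t_\pm$ is constant or omits $0$ and $1$. So (F3), used on
  complex lines through $v^*$, bounds $t_\pm$ on this polydisc.

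  Now suppose that $H\circ\Gamma$ vanishes at a point with $\|v'-v^*\|<2/R$ and
  $|v_n-\frac12|<2$. Then some root $t_*$ of $H$ satisfies
  \[
    \rho(v')=s,\qquad\text{where}\quad
    \rho=\frac{t_*-t_-}{t_+-t_-},\quad s=s_0+\ell v_n .
  \]
  Here $|s-s_0|\le\frac14\min(s_0,1-s_0)$. Hence $t_*$ is neither $t_-$ nor
  $t_+$, and $\rho$ omits $0$ and $1$ on $U_{n-1}$. Since
  $\operatorname{Re}t_*(v^*)$ is a root of $Q$, we have
  $\operatorname{Re}\rho(v^*)\notin(0,1)$. Replacing $\rho,s,s_0$ by
  $1-\rho,1-s,1-s_0$ if necessary, assume $\operatorname{Re}\rho(v^*)\le0$.
  On the other hand $\eta/4\le|s|\le2$ and $|\arg s|<1/2$. In particular
  $v'\ne v^*$.

  The function $f(\tau)=\rho\big(v'+\tau(v^*-v')/\|v^*-v'\|\big)$ is holomorphic
  for $|\tau|<1$, and $f(0)=s$. Applying (F3) to $f$ and $1/f$ gives
  $|\ln|f||\le C\log(1/\eta)$ for $|\tau|\le1/2$. The gradient estimate for
  harmonic functions then gives $|f'/f|\le C\log(1/\eta)$ for $|\tau|\le1/4$.
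  If $C_0$ is large, the argument of $\rho$ thus changes by less than $1$ from
  $v'$ to $v^*$. So $|\arg\rho(v^*)|<3/2<\pi/2$, a contradiction.

  Each level of the induction raises the degree to a fixed power and
  multiplies the number of charts by $(D\log(1/\eta))^C$. Resultants and
  squarefree parts cost $D^C$ operations. To evaluate a chart, we find and sort
  the real roots of one polynomial at each level.
\end{proof}

\begin{lemma}
  \label{lem:fun}
  Let at most $C$ real semialgebraic functions on $[0,1]^n$ be given, of
  complexity at most $D$ and bounded by $1$. Let $0<\eta<1/4$. In
  $(D\log(1/\eta))^C$ operations one can construct an $\eta$-atlas as in Lemma
  \ref{lem:chart}, together with real polynomials of degree $O(\log(1/\eta))$
  that approximate every $\beta_i$ and every $a\circ\Gamma$ within $\eta$ on the
  cube. Here $a$ ranges over the given functions.
\end{lemma}

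\begin{proof}
  Fix $a$. Multiply $(t-2)(t-3)$ by all nonzero polynomials in the formula for
  the graph $t=a(z)$, and let $P(z,t)$ be the squarefree part of the product.
  Apply Lemma \ref{lem:chart} to the product of the resultants
  $\Res_t(P,\partial_tP)$ over all the given functions. For each chart, the roots
  of $P(\Gamma(v),\cdot)$ are holomorphic on $U_n$ and never coincide.

  Every nonzero polynomial in the formula divides a power of $P$. Over the real
  cube it therefore has constant sign on the graph of each real root, and on
  each band that these graphs cut out. The graph of $a\circ\Gamma$ is a union of
  such graphs and bands, so it is the graph of a single root. Since $|a|\le1$,
  this root is not the constant $2$ or $3$. Hence $a\circ\Gamma$ extends to $U_n$
  and omits both values. By (F3), it is bounded by $C$ where all
  $|v_i-\frac12|\le1$. The $\beta_i$ are bounded there too. Tensor Chebyshev
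  interpolants of such functions converge at a fixed geometric rate, and they
  are computed from values at real points.
\end{proof}

\subsection{Evaluation of one coefficient}

The precomputation needs a quadrature routine. It uses the classical device of
taking the phase as a coordinate.

\begin{lemma}
  \label{lem:quad}
  Let $B$ and $P$ be polynomials of degree at most $D$, bounded by $1$ on
  $[0,1]^n$, with $P$ real. Then $\int_{[0,1]^n}B\,e(NP)\,dw$ can be computed
  within $\eps$ in $L^C$ operations.
\end{lemma}

\begin{proof}
  Use induction on $n$, the case $n=0$ being trivial. Write $w=(w',w_n)$. By
  (F1) we can test whether $|\partial_nP|\le\eps$ on the cube. If so, replace
  $P$ by $P(w',0)$, with error at most $2\pi N\eps$, and integrate $B$ in $w_n$
  exactly.

  Otherwise put $\gamma=\eps(\eps/4n)^D$. The Remez inequality \cite{BG} states
  that a polynomial of degree at most $D$ is bounded on the cube by
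  $(4n/\vol S)^D$ times its supremum on any subset $S$ of positive volume. So
  $\{|\partial_nP|<\gamma\}$ has volume at most $\eps$, and we discard it. Split
  the rest of the cube into $D^C$ pieces according to the signs of
  $\partial_nP,\dots,\partial_n^DP$. By Thom's lemma \cite{BCR}, for fixed $w'$
  the set of $w_n$ that realize one sign vector is connected, and $P$ is
  strictly monotone on it. The map $w\mapsto(t,w')$ with $t=(P(w)+1)/2$ is
  therefore injective on each piece. The integral over a piece equals
  \[
    \int_{[0,1]^n} G(t,w')\,e(N(2t-1))\,dt\,dw',
  \]
  where $G$ is $2B/|\partial_nP|$ on the image of the piece and $0$ elsewhere.
  This function has complexity $D^C$, and $|G|\le2/\gamma$.

  Apply Lemma \ref{lem:fun} to the real and imaginary parts of $\gamma G/2$,
  with $\eta=\gamma\eps$. Note that $\log(1/\eta)\le L^C$. On each chart
  $t=\alpha_1+\beta_1v_1$. By \eqref{eq:cov} with $j=0$, and up to an error
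  $L^C\eps$, we are left with $L^C$ integrals of a polynomial times
  $e(2N\beta_1v_1)$ over a cube. These have closed forms.
\end{proof}

\section{Fast Transform on a Single Component}
\label{sec:core}

This section proves Theorem \ref{thm:core}. Divide $b$ by $D$. Replace $N$ by
the least power of $4$ above $ND^4$, and rescale $\Theta$ so that $N\Theta$ is
unchanged. This only affects the constant $C$ in the theorem. We may thus
assume that
\[
  |b|,|\Theta|\le1,\qquad h:=N^{-1/2}\le D^{-2},\qquad 1/h\in\Z .
\]
Write $z=(x,y)$ and $n=2d$. Markov's inequality gives
$|\partial^\alpha\Theta|\le(2D^2)^{|\alpha|}$ on the cube, and likewise for $b$.
By Taylor expansion,
\begin{equation}
  |\partial^\alpha\Theta|,\ |\partial^\alpha b|\le C(2D^2)^{|\alpha|}
  \quad\text{at complex points within $2h$ of the cube.}
  \label{eq:markov}
\end{equation}
We use the parameters
\[
  r=\lceil\log_2(1/\eps)\rceil+n+1,\quad \Lambda=2r^2D^4,\quad
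  \delta=\Lambda h,\quad p_{\max}=4\Lambda/h .
\]

\subsection{Algorithm description}

We expand $K$ in local Fourier series on boxes of size $h$. The centers of the
boxes are the points $z_0=(x_0,y_0)$ of $(h/r)\Z^n\cap[0,1]^n$. For a vector $s$
of any length, let $W(s)=\prod_i(1-s_i^2)^r$. For $p\in\Z^n$, define
\begin{equation}
  \kappa(z_0,p)=2^{-n}\int_{[-1,1]^n}W(s)\,K(z_0+hs)\,e(-p\cdot s/2)\,ds .
  \label{eq:kappa}
\end{equation}
Every $z\in[0,1]^n$ equals $z_0+hs$ with $\|s\|\le1/r$, where $z_0$ is a nearest
center. For such $s$ we have $W(s)\ge2^{-n}$, and
\begin{equation}
  K(z_0+hs)=\frac1{W(s)}\sum_{p\in\Z^n}\kappa(z_0,p)\,e(p\cdot s/2).
  \label{eq:series}
\end{equation}
The series converges absolutely by Lemma \ref{lem:small} below.

We keep a coefficient only if its phase is almost stationary on some face of
the cube of integration. For each of the $3^m$ closed faces $\mathcal{F}$ of
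$[0,1]^m$, including the cube and its vertices, let $\nabla_{\mathcal{F}}$ be the
gradient in the variables $w_i$ that are not constant on $\mathcal{F}$. Let
$\mathcal{E}$ be the set of $(z,\zeta)\in[0,1]^n\times\R^n$ for which there are
a face $\mathcal{F}$ and a point $w\in\mathcal{F}$ with
\[
  \|\nabla_{\mathcal{F}}\Theta(z,w)\|\le\delta,\qquad
  \|\zeta-\nabla_z\Theta(z,w)\|\le\delta .
\]
At a vertex the first condition is empty. Call $(z_0,p)$ {\em active} if
$(z_0,hp/2)\in\mathcal{E}$. Active pairs have $\|p\|\le p_{\max}$. Write
$p=(p',p'')$ with $p',p''\in\Z^d$. The algorithm is as follows.
\begin{enumerate}
\item Starting from a cube of side $L^C$ that contains $\mathcal{E}$, bisect
  recursively in all directions and discard the boxes that miss $\mathcal{E}$.
  Stop when the side lies in $(h/2,h]$. List the active pairs by testing the
  points $(z_0,hp/2)$ in the remaining boxes.
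\item Compute $\kappa(z_0,p)$ within $\eps$ for each active pair.
\item Assign each $y\in Y$ to a nearest center $y_0$ and put $s_y=(y-y_0)/h$.
  For each $y_0$ and all $\|p''\|\le p_{\max}$, compute
  \[
    G(y_0,p'')=\sum_{y\text{ assigned to }y_0}\frac{g_y}{W(s_y)}\,e(p''\cdot s_y/2).
  \]
\item Start with $V=0$. For each active pair, add $\kappa(z_0,p)\,G(y_0,p'')$
  to $V(x_0,p')$.
\item Assign each $x\in X$ to a nearest center $x_0$, put $s_x=(x-x_0)/h$, and
  output
  \[
    \frac1{W(s_x)}\sum_{\|p'\|\le p_{\max}}V(x_0,p')\,e(p'\cdot s_x/2).
  \]
\end{enumerate}
Steps 3 and 5 use one nonuniform FFT per center \cite{DR,AD}. With $J$ points,
this takes $(p_{\max}^d+J)L^C$ operations and has error at most $\eps$ times the
$\ell^1$ norm of its input. It is enough to move the points to a grid of
spacing comparable to $1/p_{\max}$, expand in the displacement by Taylor's
formula, and use one FFT per term.

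\subsection{Accuracy}

\begin{lemma}
  \label{lem:small}
  For each $z_0$, the sum of $|\kappa(z_0,p)|$ over all inactive $p$ is at most
  $Cp_{\max}^n2^{-r}$.
\end{lemma}

\begin{proof}
  Let $\chi$ be the indicator of $[-\frac12,\frac12]$ convolved $r$ times with
  the uniform probability density on $[-\frac1{2r},\frac1{2r}]$. It is supported
  in $[-1,1]$, and its integer translates sum to $1$. Also $\chi^{(r-1)}$ is
  Lipschitz, and $|\chi^{(k)}|\le(2r)^k$ for $k\le r$. Substitute \eqref{eq:K}
  in \eqref{eq:kappa} and insert the partition of unity
  \[
    1=\sum_{w_0\in h\Z^m\cap[0,1]^m}\ \prod_i\chi(s_i'),\qquad s'=(w-w_0)/h .
  \]
  This splits $\kappa(z_0,p)$ into $O(h^{-m})$ terms $I(w_0)$.

  Fix $w_0$ and let $\mathcal{F}$ be the smallest face that contains it. Let $t$
  be one of the variables $s_i$, or one of the variables $s_i'$ for which $w_i$
  is not constant on $\mathcal{F}$. In either case $t$ ranges over all of
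  $[-1,1]$. Its window, $(1-t^2)^r$ or $\chi(t)$, vanishes at $\pm1$ together
  with its first $r-1$ derivatives. The $k$th derivative of the window is at most
  $(4r^2)^k$ for $k\le r$; in the first case this is Markov's inequality. Put
  \[
    \lambda=h^{-1}\big(\partial_{z_i}\Theta(z_0,w_0)-hp_i/2\big)
    \qquad\text{or}\qquad
    \lambda=h^{-1}\partial_{w_i}\Theta(z_0,w_0),
  \]
  respectively.

  With the other variables fixed, write the phase $N\Theta-p\cdot s/2$ as
  $\lambda t+R(t)$. Since $Nh^2=1$, \eqref{eq:markov} gives $|R'(t)|\le CD^4$ for
  complex $|t|\le2$. Since $R$ is real for real $t$, the function $b\,e(R)$ is
  bounded by $C$ within distance $D^{-4}$ of $[-1,1]$. By Cauchy's estimate, its
  $k$th derivative on $[-1,1]$ is at most $Ck!D^{4k}\le C(rD^4)^k$ for $k\le r$.
  The $r$th derivative of its product with the window is then at most
  $C(rD^4+4r^2)^r\le C(5r^2D^4)^r$. Integrating by parts $r$ times in $t$, we get
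  \begin{equation}
    |I(w_0)|\le Ch^m\Big(\frac{5r^2D^4}{2\pi|\lambda|}\Big)^r
    \le Ch^m\Big(\frac{\Lambda}{2|\lambda|}\Big)^r .
    \label{eq:ibp}
  \end{equation}

  If $(z_0,p)$ is inactive, then for every $w_0$ some choice of $t$ has
  $|\lambda|>\delta/h=\Lambda$. Hence $|\kappa(z_0,p)|\le C2^{-r}$, which
  suffices for $\|p\|\le p_{\max}$. If $\|p\|>p_{\max}$, take $t=s_i$ with
  $|p_i|=\|p\|$. Then $|\lambda|\ge\|p\|/2-2D^2/h\ge\|p\|/4$, and \eqref{eq:ibp}
  gives $|\kappa(z_0,p)|\le C2^{-r}(p_{\max}/\|p\|)^r$. As $r\ge n+1$, these
  bounds sum to at most $Cp_{\max}^n2^{-r}$.
\end{proof}

Dropping the inactive terms of \eqref{eq:series} thus changes each value of $K$
by at most $(NL)^C\eps$. There are at most $(NL)^C$ active coefficients, and each
is bounded by $C$. So the errors of Steps 2, 3 and 5 add at most
$(NL)^C\eps\|g\|_1$ to each output. This is the accuracy we need.

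\subsection{Complexity}

Up to factors $L^C$, there are $N^{2d}$ pairs $(z_0,p)$ with $\|p\|\le p_{\max}$.
We must show that only $N^d$ of them are active. For a nondegenerate phase this
is expected, because $\mathcal{E}$ then lies within $O(\delta)$ of Lagrangian
manifolds, which have dimension $n$ in $\R^{2n}$. In general the almost
stationary set can be much thicker. For $n=m=1$ and $\Theta=\sqrt\delta\,zw$, the
set $E$ below is the square $[0,\sqrt\delta]^2$. The next lemma shows that the
count predicted by the nondegenerate case is nevertheless always valid.

\begin{lemma}
  \label{lem:count}
  Let $n\ge1$, $m\ge0$ and $\delta>0$. Let $\Theta$ be a real polynomial of
  degree at most $D$ with $|\Theta|\le1$ on $[0,1]^{n+m}$. Put
  \[
    \widetilde E=\{(z,w)\in[0,1]^{n+m}:\|\nabla_w\Theta(z,w)\|\le\delta\},\qquad
    E=\{(z,\nabla_z\Theta(z,w)):(z,w)\in\widetilde E\}.
  \]
  Then
  $\vol_{2n}\big(E+[-2\delta,2\delta]^{2n}\big)\le D^C\delta^n(1+\delta)^n$.
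\end{lemma}

We estimate the neighborhood through the coordinate projections of $E$, as in
Davenport's lemma \cite{Dav} and the quantitative Sard theorems of \cite{YC}.
Choosing a semialgebraic section and counting preimages is also a known device;
see \cite{KR}. The additional ingredient is symplectic. Let
$\sigma=\sum_{i=1}^n d\zeta_i\wedge dz_i$ on $\R^{2n}$. The linear Lefschetz
theorem \cite[Proposition 1.2.30]{Huy} states that, for $0\le l\le n$, the
exterior product with $\sigma^l$ maps the constant forms of degree $n-l$
bijectively onto those of degree $n+l$.

\begin{proof}
  For a set $J$ of $j$ coordinates of $\R^{2n}$, let $\pi_J$ be the projection
  onto them. We first prove that
  \begin{equation}
    \vol_j(\pi_JE)\le D^C\delta^{\max(j-n,0)},
    \label{eq:proj}
  \end{equation}
  where $\vol_0$ of a point is $1$. All coordinates on $E$ are bounded by $2D^2$,
  which settles the case $j\le n$.

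  Let $j=n+l$ with $l\ge1$. Regard $\zeta=\nabla_z\Theta$ and
  $\nu=\nabla_w\Theta$ as functions of $(z,w)$, and put $T=\pi_J(z,\zeta)$. Each
  nonempty fiber of $T$ in $\widetilde E$ is compact. Let $S$ consist of the
  lexicographically least points of these fibers. By (F1), $S$ has complexity
  $D^C$. As $T$ maps $S$ bijectively onto $\pi_JE$, we have $\dim S\le j$.
  Decompose $S$ into smooth manifolds, and let $S_0$ be the union of those of
  dimension $j$. The others have images of measure zero, so the area formula
  gives
  \[
    \vol_j(\pi_JE)=\int_{S_0}|dT_1\wedge\dots\wedge dT_j| .
  \]

  By the Lefschetz theorem, the integrand is the pullback of $\sigma^l\wedge\mu$,
  where $\mu$ is a constant form of degree $n-l$ that depends only on $n$ and $J$.
  Differentiating $d\Theta=\zeta\cdot dz+\nu\cdot dw$ shows that the pullback of
  $\sigma$ is
  \[
    \sum_{i=1}^n d\zeta_i\wedge dz_i=-\sum_{k=1}^m d\nu_k\wedge dw_k .
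  \]
  Hence $dT_1\wedge\dots\wedge dT_j$ is a combination of at most $C$ forms
  $dP_1\wedge\dots\wedge dP_j$, with coefficients at most $C$. In each of them,
  $l$ of the polynomials $P_i$ are components of $\nu$, and the other $n$ are
  components of $z$, $w$ or $\zeta$.

  Since $\|\nu\|\le\delta$ on $S$, the map $P=(P_1,\dots,P_j)$ sends $S$ into a
  box of volume $(2\delta)^l(4D^2)^n$. By (F2), almost every fiber of $P$ in $S$
  is finite. Such a fiber has complexity $D^C$, so it has at most $D^C$ points.
  The area formula now gives
  \[
    \int_{S_0}|dP_1\wedge\dots\wedge dP_j|
    =\int_{\R^j}\#\big(S_0\cap P^{-1}(t)\big)\,dt\le D^C\delta^l ,
  \]
  which proves \eqref{eq:proj}.

  Next, suppose that a compact set $A\subset\R^k$ meets every line parallel to
  the $i$th axis in at most $B$ intervals. Let $A'$ be its projection along that
  axis, and let $\mathbf{e}_i$ be the unit vector of the axis. By Fubini's
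  theorem,
  \[
    \vol_k\big(A+[-2\delta,2\delta]\mathbf{e}_i\big)
    \le\vol_k(A)+4\delta B\vol_{k-1}(A').
  \]
  Use this to remove the thickening of $E$ one coordinate at a time. Every set
  that arises is a projection of $E$ plus a box, so $B\le D^C$ by (F1) and (F2).
  We obtain
  \[
    \vol_{2n}\big(E+[-2\delta,2\delta]^{2n}\big)
    \le D^C\sum_J\delta^{2n-|J|}\vol_{|J|}(\pi_JE).
  \]
  By \eqref{eq:proj}, the terms with $|J|\ge n$ are at most $D^C\delta^n$, and
  the others are at most $D^C\delta^n(1+\delta)^n$.
\end{proof}

We can now finish the proof of Theorem \ref{thm:core}. Apply Lemma
\ref{lem:count} to the restriction of $\Theta$ to each face $\mathcal{F}$, and
call the resulting set $E_{\mathcal{F}}$. Since $h\le\delta$, each final box of
Step 1 lies in some $E_{\mathcal{F}}+[-2\delta,2\delta]^{2n}$. These boxes have
disjoint interiors, so their number is at most
\[
  (2/h)^{2n}\cdot3^mD^C\delta^n(1+\delta)^n\le h^{-n}L^C=N^dL^C .
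\]
No coarser level keeps more boxes, and there are at most $L^C$ levels. Each test
costs $D^C$ by (F1), and each final box holds at most $L^C$ points $(z_0,hp/2)$.
So Step 1 costs $N^dL^C$, and there are at most $N^dL^C$ active pairs.

Each coefficient \eqref{eq:kappa} is an integral over a box of dimension $n+m$.
Its amplitude is a polynomial of degree at most $D+2rn$, bounded by $C$. Its
phase is a polynomial of degree at most $D$, bounded by $(NL)^C$. After
rescaling, Lemma \ref{lem:quad} computes it in $L^C$ operations. Steps 2 and 4
therefore cost $N^dL^C$. Steps 3 and 5 each have $(r/h+1)^d\le N^{d/2}L^C$
centers, and $p_{\max}^d\le N^{d/2}L^C$. They cost $(N^d+M)L^C$ in total. This
proves the theorem for polynomials.

For other data, replace $b$ and $\Theta$ by Chebyshev interpolants with error
$O(\eps/N)$, which changes $K$ by $O(\eps)$. Degree $O(\log(N/\eps))$ suffices
for analytic data. Degree $O((N/\eps)^{\gamma'})$ suffices for $C^\infty$ data,
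for every $\gamma'>0$. Since the cost is polynomial in $D$, the remaining claims
follow. \qed

\section{Partial Fourier Transform in Any Dimension}
\label{sec:full}

\subsection{Algorithm description}

We turn to Theorem \ref{thm:main}. Dividing $a,\phi,\psi$ by $D$ and replacing
$N$ by $ND$, we may assume that they are bounded by $1$. Take an $\eps$-atlas on
$[0,1]^{d+m}$, with the variables $x$ placed before $\theta$. Let $\Gamma'$ be a
chart at level $d$ and let $\tilde x=\Gamma'(v)$. Since $|\widehat g|\le\|g\|_1$,
inequality \eqref{eq:cov} gives
\begin{equation}
  u(\tilde x)=\sum_\Gamma\sum_{y\in Y}g_y\int_{[0,1]^m}
  b_\Gamma(v,w)\,e(N\Theta_\Gamma(v,y,w))\,dw+O(\eps\|g\|_1).
  \label{eq:split}
\end{equation}
Here $\Gamma$ runs over the descendants of $\Gamma'$ at level $d+m$, and
\[
  b_\Gamma=(a\circ\Gamma)\prod_{i>d}\beta_i,\qquad
  \Theta_\Gamma=\phi\circ\Gamma-y\cdot(\psi\circ\Gamma).
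\]
Each integral in \eqref{eq:split} is a kernel of the form \eqref{eq:K} in the
variables $(v,y)$. Many charts are extremely thin, so we have no useful lower
bound on any derivative of $\Theta_\Gamma$. This is why Theorem \ref{thm:core}
has to hold for all phases. We arrive at the following algorithm.
\begin{enumerate}
\item Apply Lemma \ref{lem:fun} with $\eta=\eps$ to $\operatorname{Re}a$,
  $\operatorname{Im}a$, $\phi$, and the components of $\psi$.
\item For each $x\in X$, descend the tree to level $d$. At level $i$, the values
  $v_1,\dots,v_{i-1}$ are already known. Let $\tilde x_i$ be a point nearest to
  $x_i$ in the union of the intervals of the current chart's extensions. Pass to
  an extension whose interval contains it, and solve
  $\tilde x_i=\alpha_i+\beta_iv_i$ for $v_i$.
\item For each chart $\Gamma$ at level $d+m$, form polynomial versions of
  $b_\Gamma$ and $\Theta_\Gamma$ from the approximations of Step 1. Apply Theorem
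  \ref{thm:core}. The sources are $Y$, and the targets are the points $v$ that
  Step 2 assigned to the ancestor of $\Gamma$ at level $d$. Add the results to
  the corresponding outputs $\tilde u_x$.
\end{enumerate}

At each level the uncovered length is at most $\eps$, so $\|\tilde x-x\|\le\eps$.
The polynomial approximations change each kernel by at most $CN\eps$, and there
are at most $L^C$ charts. Hence $|\tilde u_x-u(\tilde x)|\le(NL)^C\eps\|g\|_1$,
which suffices.

Step 1 takes $L^C$ operations and Step 2 takes $|X|L^C$. Step 3 calls Theorem
\ref{thm:core} at most $L^C$ times, with polynomials of degree $O(\log(1/\eps))$
that are bounded by $C$. The total is $(N^d+M)L^C$, and Theorem \ref{thm:main} is
proved. \qed

\subsection{Wave extrapolation}

We prove Corollary \ref{cor:wave}. Constants may now depend on $c$, $A$ and
$\Phi$. Let $\gamma\in(0,1]$ be the H\"older exponent, and let $\eps_1$ be a small
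multiple of $(\eps/N)^{1/\gamma}$. We treat the targets in each piece of the
medium separately. By compactness we may subdivide the pieces so that the closure
of each lies inside a cube on which its extension of $c$ is analytic.

Approximate that extension within $\eps_1$ on this cube by a polynomial of degree
$O(\log(1/\eps_1))$. Clip the values of the polynomial to $[0,1]^q$, and call the
resulting function on $[0,1]^d$ by $\tilde c$. Use $\tilde c$ in place of $c$ in
\eqref{eq:wave}. The imaginary part of the phase contributes a factor $e^{-s}$
with $s=2\pi NZ\operatorname{Im}\Phi\ge0$. Replace it by $0$ for
$s>\ln(1/\eps_1)$, and otherwise by a Taylor polynomial of degree
$O(\log(1/\eps_1))$. This changes it by at most $\eps_1$.

The integral now has the form \eqref{eq:gen}, with bounded data. By (F1) their
complexity is $(\log(1/\eps_1))^{O(1)}$, since $N$ and $Z$ enter only as
coefficients. Apply Theorem \ref{thm:main} with tolerance $\eps_1$. For a target
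$x$ in the current piece, $\|\tilde c(\tilde x)-c(x)\|=O(\eps_1)$. The function
$e(t)$ is Lipschitz on $\operatorname{Im}t\ge0$. So the H\"older hypothesis
bounds the total error at $x$ itself by $O(N\eps_1^\gamma)\|g\|_1\le\eps\|g\|_1$.

In the isotropic case, the indicator of $|\xi|<c$ is Lipschitz in $c$ as an
element of $L^1(\mathbb{B})$. The function $\sqrt{c^2-|\xi|^2}$ is H\"older of
order $1/2$ in $c$, uniformly in $\xi$. So the hypothesis holds. \qed

\subsection{Discrete sums}

We prove Corollary \ref{cor:sum}. Let $\ell=\ln(1/\eps)$. Then $\Pi(0)=1/2$ and
\[
  -\Pi'(s)=\sqrt{\ell/\pi}\,e^{-\ell s^2}=\int_\R e^{-\pi^2t^2/\ell}\,e(st)\,dt .
\]
Put $\bar x=x/N$, $\xi=k/N$ and $F=F(\bar x,\xi)$. Integrating from $0$ to $NF$
gives
\[
  \Pi(NF)\,e(x\cdot k/N)=\tfrac12e(N\bar x\cdot\xi)
  -N\int_0^1\!\!\int_\R F\,e^{-\pi^2t^2/\ell}\,
  e\big(N(\bar x\cdot\xi+t\tau F)\big)\,dt\,d\tau .
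\]
The first term is applied by one FFT. In the second, restrict $t$ to $|t|\le T$
with $T=O(\log(N/\eps))$. Then replace $F$ and the Gaussian by polynomials of
degree $O(T^2)$. With suitable constants, these steps change the kernel by at
most $\eps/2$. After rescaling $t$, what remains is $N$ times a kernel
\eqref{eq:K} with $m=2$ and $D=O(T^2)$. Theorem \ref{thm:core} with tolerance
$\eps/(2N)$ completes the proof. \qed

\section{Conclusions and Discussions}
\label{sec:conc}

The almost linear cost found in \cite{YF} does not depend on radial symmetry or
on low dimension. In the sense of Theorem \ref{thm:main}, it holds for every
partial Fourier integral with bounded semialgebraic data. Analytic charts remove
the singularities at a polylogarithmic price. The almost stationary set of any
polynomial phase then occupies, up to a power of the degree, no more cells of
phase space than a Lagrangian manifold does. In wave extrapolation this handles
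the cutoff and the square root together, with no separated expansion of the
symbol.

These are complexity results, and we have not implemented the algorithm. The
exponent $C$ is large, because resultants and quantifier elimination are
iterated. For radial sums in 1D and 2D, the algorithms of \cite{YF} remain the
practical choice. We have also not analyzed rounding errors. Root extraction is
used only in steps that do not depend on $g$. Each new input needs only
nonuniform FFTs, diagonal scalings and sparse matrix products.

Two restrictions remain. First, Corollary \ref{cor:sum} smooths the edge of the
domain. A sharp cutoff on the lattice depends on which lattice points lie just
inside the edge, and our method does not evaluate it for a general domain.
Second, the medium in Corollary \ref{cor:wave} may jump across arbitrary
interfaces, but it must be analytic between them. Our bounds do not say how
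little regularity still allows almost linear cost together with a
polylogarithmic dependence on $1/\eps$.

\end{document}
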